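# One Proxy Is Enough: Provable Guarantees for Learning Latent Structural Equation Models under Unknown Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal error variances make a linear Gaussian DAG identifiable, and the known algorithms find it by comparing variances. If each variable is seen only through a proxy with unknown noise, none of these variances is available. We show that the off-diagonal covariances suffice. For every DAG with generic weights and known structural variance, the sparsest fit is the true DAG up to reordering certain twin vertices, and this ambiguity is unavoidable. The same holds for unknown structural variance under a graph condition met by all large connected graphs of bounded degree. In the absence of such twins, every direction, weight and measurement variance is identified from one proxy per variable. For bounded in-degree, we recover the DAG from the covariance matrix in polynomial time. On a class of high-girth graphs with small weights of order $\theta$, where genericity is not needed, we prove that the minimax sample complexity is of order $\theta^{-8}\log p$.

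## 1 Introduction

Causal variables are often measured indirectly. [Anonymous (2027)] recently showed how to recover a fully directed Gaussian DAG among latent variables, each measured by a block of proxies with a unit-norm loading. Their method reconstructs the latent covariance and then applies the peeling algorithm of [Ghoshal and Honorio (2018)]. The reconstruction needs several proxies per variable, with uncorrelated errors. With one proxy, or with noise shared within a block, a block cannot separate the latent variance from the noise. Peeling relies on exactly those variances.

Other approaches meet the same obstacle. The equal-variance theory of [Peters and Bühlmann (2014); Chen et al. (2019); Wu and Drton (2023)] assumes exact observation, and the corrections of [Loh and Bühlmann (2014); Saeed et al. (2020)] need knowledge of the noise. Measurement-model methods [Silva et al. (2006); Zhang et al. (2026)] rely on multiple indicators and return a Markov equivalence class. For one Gaussian proxy with unknown noise, [Zhang et al. (2017)] obtain the Markov equivalence class when there are at least about $\sqrt{2p}$ terminal vertices and further conditions hold. [Yang et al. (2022)] identify an ordered grouping of the vertices from the mixing matrix, which Gaussian data do not determine. Undirected analogues are studied by [Katiyar et al. (2019); Zahin et al. (2022)].

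In this paper we discard the diagonal of the covariance matrix and determine what remains identifiable. Our results allow Gaussian data, unequal and arbitrarily large measurement variances, and any number of terminal vertices. We keep the unit-norm loadings of [Anonymous (2027)] and assume equal structural variances, the standard case of their identifiability condition. Models are compared by edge count, following the sparsest-permutation principle of [Raskutti and Uhler (2018)].

Two ideas replace the comparison of variances. First, the vertices whose rescaling preserves the model can be read off its algebraic variety, which lets us peel two competing graphs simultaneously. Second, a Cholesky recursion started at a vertex that is not a source blows up for large weights. A single zero in its output can therefore certify a source.

## 2 Notation

Let $G=(V,E)$ be a DAG on $p$ vertices, with parent sets $\pi(i)$ and induced subgraphs $G[W]$. A *source* has no parents and a *terminal vertex* has no children. A set is *ancestral* if it contains the parents of its members. Each vertex counts as its own ancestor and descendant. We write $\mathrm{nb}[i]$ for $i$ together with its neighbours.

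A triple $a-k-b$ is *unshielded* if its ends $a,b$ are nonadjacent. It is *open* if it is unshielded and is not the collider $a\to k\leftarrow b$.

A matrix $\mathbf D$ is *supported in* $G$ if $D_{ij}\ne0$ implies $j\to i$. It is *generic* if its edge weights are algebraically independent over $\mathbb Q$, which holds almost surely under any density. A polynomial identity with algebraic coefficients that holds at a generic $\mathbf D$ holds for all $\mathbf D$ supported in $G$.

We write $\mathrm{off}(\mathbf A)$ for $\mathbf A$ with its diagonal set to zero, $\circ$ for the entrywise product, and $\|\cdot\|_\infty$ for the entrywise maximum norm.

## 3 Main Results

We first define the model and characterize what is identifiable. We then give the algorithm and the finite-sample guarantees. Proofs are in Appendix A.

### 3.1 Model Definition

The latent vector $\mathbf z\in\mathbb R^p$ and the observed blocks $\mathbf x_i\in\mathbb R^{q_i}$, with $q_i\ge1$, satisfy
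$$\mathbf z=\mathbf D\mathbf z+\boldsymbol\varepsilon,\qquad \mathrm{Cov}(\boldsymbol\varepsilon)=s\mathbf I,\qquad \mathbf x_i=\mathbf c_iz_i+\boldsymbol\eta_i,\qquad\|\mathbf c_i\|_2=1 .$$
The blocks are known, and $\boldsymbol\varepsilon,\boldsymbol\eta_1,\dots,\boldsymbol\eta_p$ are centred and mutually uncorrelated. The covariance of each $\boldsymbol\eta_i$ is **arbitrary and unknown**. We call $s>0$ the *scale*. Structural variances with known ratios reduce to this case by rescaling.

### 3.2 Isolation of the Latent DAG

Let $\mathbf\Sigma=\mathrm{Cov}(\mathbf z)$ and $\mathbf S=\mathrm{off}(\mathbf\Sigma)$. For $i\ne j$ we have $\mathrm{Cov}(\mathbf x_i,\mathbf x_j)=S_{ij}\mathbf c_i\mathbf c_j^T$. Each nonzero block determines its two loadings up to sign. The data therefore determine $\mathbf S$ up to sign changes of the $z_i$, which do not affect $G$.

From now on we take $q_i=1$ and $c_i=1$. Then $\mathrm{Cov}(\mathbf x)=\mathbf\Sigma+\mathbf N$ with $\mathbf N$ diagonal and unknown, and
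$$\mathbf S=s\,\mathbf S(\mathbf D),\qquad \mathbf S(\mathbf D):=\mathrm{off}\big((\mathbf I-\mathbf D)^{-1}(\mathbf I-\mathbf D)^{-T}\big).$$

A DAG $H$ *fits* $\mathbf S$ *at scale* $t>0$ if $\mathbf S=t\,\mathbf S(\mathbf D')$ for some $\mathbf D'$ supported in $H$. Let $\mathcal M_t(H)$ be the set of such matrices.

**Lemma 1 (Completion).** *Let $\mathbf S$ be symmetric with zero diagonal, let $\tau$ be an ordering, and let $t>0$. There is exactly one $\mathbf D^\tau$, strictly lower triangular in the order $\tau$, with $\mathbf S=t\,\mathbf S(\mathbf D^\tau)$. Its entries are integer polynomials in $\mathbf S/t$. For $j$ before $i$,*
$$D^\tau_{ij}=S_{ij}/t+\text{terms of degree at least two}.$$

We call the covariance of the resulting SEM the *completion* of $\mathbf S$. Since every ordering fits at every scale, identification has to come from sparsity.

### 3.3 Identifiability Condition

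**Definition 1.** A *relay* is the middle vertex of an open triple. The *core* consists of the relays and their parents. All other vertices are *peripheral*. Two peripheral vertices $i,j$ are *twins* if $\mathrm{nb}[i]=\mathrm{nb}[j]$, so each twin class is a clique. A DAG is *twin-equivalent* to $G$ if it arises by giving each twin class a new linear order and leaving all other edges unchanged.

**Theorem 1 (Known scale).** *Let $G$ be any DAG.*

1. *If $H$ is twin-equivalent to $G$, then $\mathcal M_t(H)=\mathcal M_t(G)$ for all $t$.*
2. *If $\mathbf D$ is generic and a DAG $H$ with at most $|E|$ edges fits $s\,\mathbf S(\mathbf D)$ at scale $s$, then $H$ is twin-equivalent to $G$.*

By part 1, twin-equivalent DAGs generate the same Gaussian law whenever $\mathbf N$ is large enough to absorb the difference between their completions. By part 2 and Lemma 1, if $G$ has no twins then the sparsest fit identifies $G$, $\mathbf D$ and $\mathbf N$. This covers every graph whose closed neighbourhoods are distinct, however dense.

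An unknown scale requires some condition. Consider a star with edges $0\to j$, weights $\beta_j$ and scale $1$. The star centred at vertex $1$, with weights $1/\beta_1$ and $\beta_j/\beta_1$, fits the same matrix at scale $\beta_1^2$.

**Assumption 1.** *Some topological ordering of $G$ can be cut into three consecutive segments, each containing an open triple.*

**Lemma 2.** *Assumption 1 holds if $G$ has in-degree at most $d$ and more than $2(d^2+d+1)$ vertex-disjoint open triples. In particular, it holds for all connected DAGs of maximum degree $d$ with $p\ge p_0(d)$.*

**Theorem 2 (Unknown scale).** *Let $G$ satisfy Assumption 1 and let $\mathbf D$ be generic. If a DAG $H$ with at most $|E|$ edges fits $s\,\mathbf S(\mathbf D)$ at some scale $t$, then $t=s$ and $H$ is twin-equivalent to $G$.*

The competitor $H$ need not satisfy Assumption 1, and its weights need not be generic. Genericity of the true weights cannot be dropped. A component $a\to k\to b$ with weights $\alpha$ and $\alpha/(1+\alpha^2)$ has $S_{ak}=S_{kb}$, so it can be reversed.

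### 3.4 Structure Learning Algorithm

#### 3.4.1 Source Identification

Apply Lemma 1 at scale $1$ to the submatrix of $\mathbf S$ indexed by an ordered tuple $\tau=(r,\dots)$ of distinct vertices. Call a vertex $a$ *linked* if $a=r$ or $S_{ar}\neq0$. The tuple is a *certificate* if $D^\tau_{ba}=0$ for two of its linked vertices, with $a$ before $b$.

**Proposition 1.** *Let $\mathbf S=\mathbf S(\mathbf D)$ with $\mathbf D$ generic. The first vertex of every certificate is a source of $G$. If $G$ has in-degree at most $d$ and contains an open triple, there is a certificate of length at most $d+2$ whose pair $a,b$ has $S_{ab}\ne0$.*

#### 3.4.2 Sequential DAG Recovery

Given a trial scale $t$, start with $\mathbf R=\mathbf S/t$ and an empty list $A$.

1. While $\mathbf R$ has a certificate of length at most $d+2$, append its first vertex $r$ to $A$. Update $R_{ij}\leftarrow R_{ij}-R_{ir}R_{jr}$ for distinct $i,j\ne r$, and delete row and column $r$.
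2. Find the components of the graph $\{R_{ij}\neq0\}$. Abort if one has more than $d+1$ vertices.
3. For each component $K$, choose the ordering of $K$ that, placed after $A$, gives the sparsest fit on $A\cup K$.
4. Concatenate $A$ and these orderings into $\tau$, and return $\mathbf D^\tau$.

If $s$ is unknown, consider all tuples $\tau$ of length at most $d+2$ and all pairs in them with $S_{ab}\ne0$. Try every positive root $t$ of the equations $D^\tau_{ba}=0$, and keep the sparsest output.

**Theorem 3.** *Let $G$ have in-degree at most $d\ge 1$ and let $\mathbf D$ be generic. Given $\mathbf S$ and $s$, the algorithm returns a DAG twin-equivalent to $G$ in $O_d(p^{d+3})$ operations. Under Assumption 1 it does so without knowing $s$, in $O_d(p^{2d+5})$ operations. Operations are exact real arithmetic and root-finding for polynomials of degree $O_d(1)$.*

### 3.5 Finite-Sample Recovery Guarantees

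Consider all DAGs with at most $|E|$ edges that are not twin-equivalent to $G$. Let $\gamma$ be the $\|\cdot\|_\infty$-distance from $\mathbf S$ to the matrices that they fit at any scale.

**Corollary 1.** *Under the hypotheses of Theorem 2, $\gamma>0$. Suppose $\|\widehat{\mathbf S}-\mathbf S\|_\infty\le\epsilon<\gamma/2$. Among DAGs fitting some matrix within $\epsilon$ of $\widehat{\mathbf S}$, each one with the fewest edges is twin-equivalent to $G$.*

For Gaussian data with bounded variances, $n=O(\gamma^{-2}\log p)$ samples therefore suffice. The margin $\gamma$ may depend on $p$. We next give a class with a uniform and sharp rate.

### 3.6 Sample Complexity for Graphs of Large Girth

Fix $d\ge2$ and $\kappa\ge2$. Let $\mathcal C(p,\theta)$ consist of all Gaussian single-proxy models whose skeleton has girth at least $7$ and all degrees in $[2,d]$, with
$$\theta\le|D_{ij}|\le\kappa\theta\ \text{ on edges},\qquad 1\le s\le\kappa,\qquad 0\le N_{ii}\le\kappa .$$
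Neither genericity nor faithfulness is assumed.

**Theorem 4.** *There are $\theta_0,c,C>0$, depending only on $d$ and $\kappa$, such that the following hold for $\theta\le\theta_0$ and $p\ge42$.*

1. *Given $\theta$ and $n\ge C\theta^{-8}\log(p/\delta)$ samples from any model in $\mathcal C(p,\theta)$, an $O(np^2)$-time algorithm returns $G$ with probability at least $1-\delta$.*
2. *If $n\le c\,\theta^{-8}\log p$, every estimator of $G$ errs with probability at least $1/2$ on some model in $\mathcal C(p,\theta)$.*

When $\mathbf z$ is observed directly, order $\theta^{-4}\log p$ samples suffice [Daskalakis et al. (2025)]. Unknown measurement error thus raises the exponent to $8$, while the dependence on $p$ stays logarithmic.

**Concluding Remarks.** Equal-variance identifiability generically survives the loss of every observed variance. For known scale, twins are the only obstruction. Two questions remain open. Assumption 1 is sufficient, and we have not classified the graphs that violate it. Also, we have a single procedure that is efficient in both time and samples only on the class of Section 3.6.

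## References

Anonymous. Provable guarantees for learning pure latent high-dimensional structural equation models. Submitted to ICLR, 2027.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.

C. Daskalakis, V. Kandiros, and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

A. Katiyar, J. Hoffmann, and C. Caramanis. Robust estimation of tree structured Gaussian graphical models. *ICML*, 2019.

P.-L. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*, 2014.

J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.

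G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 2018.

B. Saeed, A. Belyaeva, Y. Wang, and C. Uhler. Anchored causal inference in the presence of measurement error. *UAI*, 2020.

R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 2006.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 2010.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

J. Wu and M. Drton. Partial homoscedasticity in causal discovery with linear models. arXiv:2308.08959, 2023.

Y. Yang, A. Ghassami, M. Nafea, N. Kiyavash, K. Zhang, and I. Shpitser. Causal discovery in linear latent variable models subject to measurement error. *NeurIPS*, 2022.

A. Zahin, R. Anguluri, L. Sankar, O. Kosut, and G. Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690, 2022.

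K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes, and C. Glymour. Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768, 2017.

S. Zhang, Y. Chen, and I. Moustaki. Data-driven learning of directed acyclic graphs in Gaussian linear structural equation models with latent variables. arXiv:2610.27873, 2026.

## A Detailed Proofs

We use two forms of the trek rule [Sullivant et al. (2010)]. First, $\Sigma_{ij}/s$ is the sum, over collider-free walks from $i$ to $j$, of the product of the weights. Second, for $i\neq j$, $\Sigma_{ij}$ is the sum, over collider-free *paths*, of the product of the weights times the variance of the top vertex.

### A.1 Proof of Lemma 1

Put $\mathbf L=(\mathbf I-\mathbf D^\tau)^{-1}$, which is unit lower triangular. The equation $\mathbf S=t\,\mathrm{off}(\mathbf L\mathbf L^T)$ says
$$L_{ik}=S_{ik}/t-\sum_{m<k}L_{im}L_{km}\qquad(k<i).\tag{1}$$
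This determines $\mathbf L$ column by column. The remaining claims follow from $\mathbf D^\tau=\mathbf I-\mathbf L^{-1}$. ∎

We record three consequences.

- Row $i$ of $\mathbf D^\tau$ holds the coefficients of the regression of $i$ on its predecessors under the completion.
- For any topological ordering $\tau$ of $H$, the DAG $H$ fits $\mathbf S$ at scale $t$ exactly when $\mathbf D^\tau$ is supported in $H$. Thus $\mathcal M_t(H)$ is closed and is defined by integer polynomials in $\mathbf S/t$.
- (*Block property.*) If $\mathbf S$ is block diagonal, (1) runs separately in each block. So if $H$ fits $\mathbf S$, then $H[W]$ fits $\mathbf S_{WW}$ at the same scale, for each block $W$.

### A.2 Proof of Theorem 1

Fix a topological ordering. In an SEM with error variances $\omega_i$, let $\mathbf\Sigma_{<b}$ be the covariance of the predecessors of $b$, and let $\mathbf\Omega^{(b)}$ be its inverse. For distinct $a,k<b$,
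$$\Omega^{(b)}_{ak}=-\frac{D_{ak}}{\omega_a}-\frac{D_{ka}}{\omega_k}+\sum_{m<b}\frac{D_{ma}D_{mk}}{\omega_m}.\tag{2}$$
Taking $\boldsymbol\omega=\mathbf 1$, define a polynomial matrix $\mathbf J$, with one row for each nonadjacent pair $a<b$, by
$$J_{(b,a),k}=\Omega^{(b)}_{ak}D_{bk}\quad\text{for }k\in\pi(b),$$
and zero otherwise. Call $k$ *active* if column $k$ is not identically zero.

**Lemma 3.** *The core is ancestral. A neighbour outside a twin class is a parent of all its members or a child of all its members. Every relay is active, and every active vertex lies in the core.*

*Proof.* If $i$ is not a relay and $i\to j$, then $\mathrm{nb}[i]\subseteq\mathrm{nb}[j]$, since any exception would form an open triple with middle $i$.

Suppose $l\to i\to k$ with $k$ a relay. Either $i$ is a relay or $l\to k$. In both cases $l$ is in the core, so the core is ancestral.

Suppose $i\to l\to j$ with $i,j$ twins. Then $l$ is peripheral and $\mathrm{nb}[i]\subseteq\mathrm{nb}[l]\subseteq\mathrm{nb}[j]$, so $l$ is in the same class. This proves the second claim.

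The later end $b$ of an open triple $a-k-b$ is a child of $k$, so $J_{(b,a),k}\not\equiv0$ by (2). Conversely, suppose $J_{(b,a),k}\not\equiv0$. If $a$ is adjacent to $k$, then $k$ is a relay. Otherwise $a\to m\leftarrow k$ for some $m<b$. If $m,b$ are nonadjacent, $k$ is again a relay. If they are adjacent, $a\to m\to b$ is open, and $k$ is a parent of the relay $m$. ∎

By the second claim, a twin-equivalent graph is a relabelling of $G$ within twin classes. It is therefore acyclic, and the relation is symmetric. No unshielded triple contains two twins, so the unshielded colliders are unchanged. DAGs with the same skeleton and unshielded colliders are Markov equivalent [Verma and Pearl (1990)].

**Lemma 4.** *Let $\mathbf\Sigma$ come from an SEM on $G$ whose error variances are positive and equal $t$ on the core. Then $\mathrm{off}(\mathbf\Sigma)\in\mathcal M_t(H)$ for every $H$ twin-equivalent to $G$.*

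*Proof.* Let $\mathbf\Sigma'$ be the completion at scale $t$ for a topological ordering $\tau$ of $H$ that lists the core first. By uniqueness in Lemma 1, $\mathbf\Sigma'-\mathbf\Sigma$ is a diagonal matrix vanishing on the core.

Now use the ordering of $G$. Fix $b$, and let $\mathcal L$ be the span of the columns $\pi(b)$ of $\mathbf\Sigma_{<b}$. If $k\in\pi(b)$ is peripheral, it is not active. Every term of (2) then vanishes for $a\notin\pi(b)$, so $\mathbf e_k=\mathbf\Sigma_{<b}\mathbf\Omega^{(b)}\mathbf e_k\in\mathcal L$.

It follows that the columns $\pi(b)$ of $\mathbf\Sigma'_{<b}$ lie in $\mathcal L$. Being independent, they span it. The vector $(\Sigma'_{ab})_{a<b}=(\Sigma_{ab})_{a<b}$ also lies in $\mathcal L$. Hence the regression of $b$ on its predecessors under $\mathbf\Sigma'$ uses only $\pi(b)$. So $\mathcal N(0,\mathbf\Sigma')$ is Markov to $G$, hence to $H$, and $\mathbf D^\tau$ is supported in $H$. ∎

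Part 1 of the theorem follows from Lemma 4 and symmetry.

For part 2, take $s=1$. Genericity gives $\mathcal M_1(G)\subseteq\mathcal M_1(H)$. Setting weights to zero and using the block property gives
$$\mathcal M_1(G[W])\subseteq\mathcal M_1(H[W])\quad\text{for every }W.$$
Taking $|W|=2$ shows that each adjacency of $G$ occurs in $H$. By the edge count, the skeletons agree.

On an unshielded triple $a-k-b$, the pair $(S_{ak},S_{kb})$ ranges over $\mathbb R^2$. The collider forces $S_{ab}=0$. The other orientations force
$$S_{ab}=S_{ak}S_{kb}/\Sigma_{kk},\tag{3}$$
where $\Sigma_{kk}$ equals $1$, $1+S_{ak}^2$ or $1+S_{kb}^2$ according as the source is $k$, $a$ or $b$. These four functions are distinct, so $G$ and $H$ orient every unshielded triple alike.

*Claim.* Let $W$ contain an open triple $a-k-b$, with $b$ terminal in both $G[W]$ and $H[W]$. For each matrix in $\mathcal M_1(G[W])$, its completions $\mathbf\Sigma$ for $G[W]$ and $\mathbf\Sigma'$ for $H[W]$ satisfy $\Sigma_{kk}=\Sigma'_{kk}$.

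To prove this, put $b$ last in both orderings and let $P$ be its set of neighbours in $W$. The matrices $\mathbf\Sigma_{<b}$ and $\mathbf\Sigma'_{<b}$ do not depend on the weights into $b$. As those weights vary, the covariance vector of $b$ sweeps out the span of the columns $P$ of $\mathbf\Sigma_{<b}$. It also stays in the corresponding span for $\mathbf\Sigma'_{<b}$. The two spans therefore coincide and contain $(\Sigma'_{kk}-\Sigma_{kk})\mathbf e_k$. Since $a\notin P$, row $a$ of $\mathbf\Omega^{(b)}$ annihilates this span, so
$$(\Sigma'_{kk}-\Sigma_{kk})\,\Omega^{(b)}_{ak}=0.$$
Both factors are polynomials in the weights, and the second is nonzero. This proves the claim.

Now suppose $i\to l$ in $G$ and $l\to i$ in $H$. This edge lies in no unshielded triple, so $\mathrm{nb}[i]=\mathrm{nb}[l]$. We show that neither endpoint is in the core.

*Case 1: some $k\in\{i,l\}$ is a relay.* Take an open triple $a-k\to b$. Its ends lie outside $\{i,l\}$. Both $a-i-b$ and $a-l-b$ are unshielded, so their edges agree in $G$ and $H$. As both graphs are acyclic, $b$ is a child of both $i$ and $l$. The claim thus applies to $W=\{a,b,i,l\}$. Keep only the weight $\alpha\neq0$ on $i\to l$. The variances of $(i,l)$ are $(1,1+\alpha^2)$ in one completion and $(1+\alpha^2,1)$ in the other, a contradiction. So no reversed edge touches a relay.

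*Case 2: one of $i,l$ is a parent of a relay $k$.* Both are adjacent to $k$, and by Case 1 these edges agree in $G$ and $H$. Acyclicity of both graphs makes $i$ and $l$ parents of $k$. Take an open triple $a-k\to b$ and let $W=\{a,b,i,k,l\}$, where $a$ may equal $i$ or $l$. All neighbours of $b$ in $W$ are its ancestors in both graphs, so the claim applies. Keep only the weights $\alpha$ on $i\to l$ and $\beta$ on $l\to k$. Recursion (1) gives
$$\Sigma_{kk}=1+\beta^2(1+\alpha^2),\qquad \Sigma'_{kk}=1+\beta^2(1+\alpha^2)^2+\alpha^6\beta^2,$$
again a contradiction.

Thus every reversed edge joins twins. Since $H$ is acyclic, it orders each twin class linearly. ∎

### A.3 Proof of Lemma 2

We first note the following fact.

> (†) A DAG with in-degree at most $d$ and no open triple has components of size at most $d+1$.

Indeed, a vertex at distance two from a terminal vertex would create an open triple. So each component consists of a terminal vertex and its parents.

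Let $U_1$ be a minimal ancestral set containing an open triple, and let $b$ be terminal in $G[U_1]$. Then $G[U_1\setminus b]$ has no open triple, so $b$ is an end of one. The vertex $b$, together with the components of $G[U_1\setminus b]$ that meet $\pi(b)$, forms an ancestral set containing that triple. By minimality and (†), $|U_1|\le1+d(d+1)$.

Choose $U_2$ in the same way in $G[V\setminus U_1]$. Some open triple avoids $U_1\cup U_2$. Listing $U_1$, then $U_2$, then the rest gives Assumption 1.

Finally, let $G$ be connected with maximum degree $d$ and $p>1+d^2$. Each vertex starts an induced path on four vertices, whose two inner vertices cannot both be colliders. So each vertex is within distance two of a relay. Each triple meets $O_d(1)$ others, so there are $\Omega_d(p)$ disjoint open triples. ∎

### A.4 Proof of Theorem 2

Let $\mathcal V(H)$ be the Zariski closure of $\bigcup_t\mathcal M_t(H)$. It is an irreducible cone defined over $\mathbb Q$. To *rescale* $j$ means to multiply row and column $j$ by some $\lambda\neq0$. This corresponds to multiplying $z_j$ by $\lambda$, which preserves the graph and changes no error variance except that of $j$.

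If $j$ is peripheral, Lemma 4 shows that rescaling $j$ preserves $\mathcal M_t(H)$. Let $\lambda\to0$, and use closedness and the block property. This gives:

> (‡) If $j$ is peripheral in $H$, deleting row and column $j$ maps $\mathcal M_t(H)$ onto $\mathcal M_t(H-j)$.

Surjectivity follows by setting the weights at $j$ to zero.

**Lemma 5.** *Let $H$ have $e$ edges, and let $\rho$ be the rank of its matrix $\mathbf J$ over the rational functions in the weights.*

1. *$\dim\mathcal V(H)=e+\min(1,\rho)$.*
2. *$\mathcal V(H)$ is invariant under rescaling every vertex if and only if $\rho\le1$.*
3. *If $\rho\ge2$, then $\mathcal V(H)$ is invariant under rescaling $j$ if and only if $j$ is peripheral.*

*Proof.* Let $\mathbf L=(\mathbf I-\mathbf D)^{-1}$ and $\Phi(\mathbf D,\boldsymbol\omega)=\mathrm{off}(\mathbf L\,\mathrm{Diag}(\boldsymbol\omega)\mathbf L^T)$. We differentiate $\Phi$ at $\boldsymbol\omega=\mathbf 1$, using the entries of $\mathbf D^\tau$ at scale $1$ as coordinates, where $\tau$ is a topological ordering of $H$. The derivatives in $\mathbf D$ span the edge coordinates.

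Put $\boldsymbol\omega=\mathbf 1+\epsilon\mathbf w$. The completion differs from $\mathbf L\,\mathrm{Diag}(\boldsymbol\omega)\mathbf L^T$ by $\epsilon\,\mathrm{Diag}(\boldsymbol\delta)+O(\epsilon^2)$ for some $\boldsymbol\delta$. The residual variance of $b$ is the minimum of a quadratic form, attained at row $b$ of $\mathbf I-\mathbf D$ when $\epsilon=0$. It must remain $1$, so
$$w_b+\delta_b+\sum_kD_{bk}^2\delta_k=0.$$
Hence $\boldsymbol\delta=-\mathbf M\mathbf w$, where $\mathbf M=(\mathbf I+\mathbf D\circ\mathbf D)^{-1}$. The regression vector of $b$ has derivative $-\mathbf\Omega^{(b)}\mathrm{Diag}(\boldsymbol\delta_{<b})\mathbf D_{b,<b}^T$. The non-edge coordinates therefore have derivative $\mathbf J\mathbf M\mathbf w$.

Row $k$ of $\mathbf M$ involves only the squares of the weights into ancestors of $k$. Moreover, $M_{kj}\not\equiv0$ exactly when $j$ is an ancestor of $k$. The polynomial $m_k=(\mathbf M\mathbf 1)_k$ has constant term $1$. Set $\mathbf y=\mathbf J\mathbf M\mathbf 1$. Its entry
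$$y_{(b,a)}=\sum_k\Omega^{(b)}_{ak}m_kD_{bk}$$
is linear in the weights into $b$. It is therefore nonzero whenever the corresponding row of $\mathbf J$ is.

The dimension of the closure of a polynomial image is the generic rank of the Jacobian. Rescaling carries any positive $\boldsymbol\omega$ to $\mathbf 1$, so this rank may be computed there. Taking $\boldsymbol\omega\propto\mathbf 1$ proves part 1. Taking $\boldsymbol\omega$ free gives the closure of all rescalings of the model. This is an irreducible variety of dimension $e+\rho$ containing $\mathcal V(H)$, which proves part 2.

For part 3, we have already seen that peripheral vertices give invariance. Conversely, suppose rescaling $j$ preserves $\mathcal V(H)$. Freeing $\omega_j$ then adds no dimension, so $\mathbf J\mathbf M\mathbf e_j=c\,\mathbf y$ for a rational function $c$. Put
$$u_k=M_{kj}-c\,m_k,\qquad\text{so that}\qquad\mathbf J\mathbf u=0 .$$

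*Step 1: $u_k=0$ for some active $k$.* Let $b$ be the last vertex with a nonzero row $(b,a)$, and let $\boldsymbol\beta$ be the vector of weights into $b$. We show that $c$ does not depend on $\boldsymbol\beta$.

If an earlier vertex has a nonzero row, then $c$ can be computed from that row, which does not involve $\boldsymbol\beta$. Otherwise $\mathbf y=\mathbf X\boldsymbol\beta$ and $\mathbf J\mathbf M\mathbf e_j=\mathbf Y\boldsymbol\beta$, with $\mathbf X,\mathbf Y$ free of $\boldsymbol\beta$. The columns of $\mathbf X$ are nonzero multiples of the columns $\pi(b)$ of $\mathbf J$, so $\mathbf X$ has rank $\rho\ge2$. For generic $\boldsymbol\beta,\boldsymbol\beta'$, the vectors $\mathbf X\boldsymbol\beta$ and $\mathbf X\boldsymbol\beta'$ are independent. Linearity of $\mathbf Y$ then forces $c(\boldsymbol\beta)=c(\boldsymbol\beta+\boldsymbol\beta')=c(\boldsymbol\beta')$.

Thus $u_k$ is free of $\boldsymbol\beta$ for $k<b$. Comparing coefficients of $\boldsymbol\beta$ in row $(b,a)$ of $\mathbf J\mathbf u=0$ completes the step.

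*Step 2: $u_l=0$ for every active $l$.* By Step 1, $c=M_{kj}/m_k$. So $c$, and hence $\mathbf u$, is even in each weight separately. Consider any row
$$\sum_l\Omega^{(b')}_{a'l}D_{b'l}u_l=0 .$$
Changing the sign of $D_{b'l}$ changes the sign of the $l$-th term and leaves the others fixed. Hence every term vanishes.

*Step 3: $c=0$.* Since $\rho\ge2$, there are active vertices $k<l$, and $c=M_{kj}/m_k=M_{lj}/m_l$. The first ratio does not involve the weights into $l$. Setting them to zero in the second gives $c=1$ if $l=j$, and $c=0$ otherwise. But $l=j$ would imply $M_{kj}=0$, contradicting $c=1$. So $c=0$.

Step 2 now gives $M_{kj}=0$ for all active $k$. By Lemma 3, $j$ is not an ancestor of any relay, so it is peripheral. ∎

We now prove the theorem, taking $s=1$. Number the vertices by the ordering of Assumption 1, and let $U$ be the union of the first two segments. Genericity gives $\mathcal V(G)\subseteq\mathcal V(H)$. By Lemma 5, $\dim\mathcal V(G)=|E|+1\ge\dim\mathcal V(H)$. As the varieties are irreducible, they are equal.

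*Simultaneous peeling.* Let $G_m$ and $H_m$ be the subgraphs induced on $\{1,\dots,m\}$. Suppose $m\ge|U|$ and $\mathcal V(G_m)=\mathcal V(H_m)$. The graph $G_m$ has two disjoint open triples. Setting all other weights to zero exhibits a nonzero diagonal $2\times2$ minor of $\mathbf J$, so $\rho(G_m)\ge2$. By part 2 of Lemma 5 this is a property of the variety, so $\rho(H_m)\ge2$ too.

Vertex $m$ is terminal in $G_m$, hence peripheral. By part 3 it is also peripheral in $H_m$. Then (‡) gives $\mathcal V(G_{m-1})=\mathcal V(H_{m-1})$.

Descending from $m=p$, we obtain $\mathcal V(G[U])=\mathcal V(H[U])$, with $\rho\ge2$ for both graphs. They therefore have equally many edges. Also by (‡), $H[U]$ fits $\mathbf S_{UU}$ at scale $t$.

*The scale depends only on $U$.* Since $\rho(H[U])>0$, the graph $H[U]$ has an open triple. Let $a,b$ be its ends. The coordinate $S_{ab}$ does not vanish identically on the common variety, so it is nonzero at our generic point. By Lemma 1, the missing edge between $a$ and $b$ gives a nonzero polynomial equation for $1/t$, with coefficients in $\mathbb Q[\mathbf D_{UU}]$.

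Hence $t$ is algebraic over $\mathbb Q(\mathbf D_{UU})$, and the remaining weights are algebraically independent over $\mathbb Q(\mathbf D_{UU},t)$. We may therefore give those weights any values, and $H$ will still fit at the same scale $t$.

*Counting edges.* Fix $v\notin U$, and keep only $\mathbf D_{UU}$ and the weights from $U$ into $v$. The block property and genericity give $\mathcal V(G[U\cup v])\subseteq\mathcal V(H[U\cup v])$. Comparing dimensions, $H$ has at least as many edges between $U$ and $v$ as $G$ has.

Keeping instead $\mathbf D_{UU}$ and a single edge within $V\setminus U$ shows that this adjacency occurs in $H$. Since $H$ has at most $|E|$ edges, $G$ and $H$ have the same skeleton on $V\setminus U$.

*Conclusion.* Keep only $\mathbf D_{UU}$ and the two weights of an open triple in the third segment. This triple is unshielded in $H$. It is not a collider there, because its ends are correlated. By (3), its middle vertex has the same variance in both completions. As the two weights tend to zero, that variance tends to $1$ for $G$ and to $t$ for $H$. Hence $t=1$, and Theorem 1 applies. ∎

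### A.5 Proof of Proposition 1

*Soundness.* Suppose $r$ is not a source. It suffices to find one choice of weights with $D^\tau_{ba}\neq0$.

Let $Q$ be the set of sources that are ancestors of $r$, and let $W$ be the set of their descendants. Then $r\notin Q$, and every linked vertex lies in $W$. Give weight $\lambda$ to the edges leaving $Q$, weight $1$ to the other edges inside $W$, and weight $0$ to the rest. By the block property we may drop from $\tau$ all vertices outside $W$. Number the remaining ones $1,2,\dots$, with $r=1$.

Put $h_i=0$ for $i\in Q$ and $h_i=1$ otherwise. As $\lambda\to\infty$, the trek rule gives
$$S_{ik}=O(\lambda^{h_i+h_k}),\qquad S_{i1}\asymp\lambda^{h_i+1}\quad(i\neq1).$$
Here we use that all terms are nonnegative, and that edges leaving $Q$ occur only at the top of a walk.

Define $g_1=1$ and $g_k=h_k+2g_{k-1}$, a strictly increasing sequence. We claim that $|L_{ik}|\asymp\lambda^{h_i+g_k}$ for $i>k$. This holds for $k=1$. For $k>1$, the $m$-th product in (1) has exponent $h_i+h_k+2g_m$. The product with $m=k-1$ strictly dominates the others and $S_{ik}$, which proves the claim.

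Finally, $D^\tau_{ba}=-(\mathbf L^{-1})_{ba}$ is a signed sum of products of entries of $\mathbf L$ along decreasing chains from $b$ to $a$. A chain has exponent $h_b+g_a+\sum_m(h_m+g_m)$, summed over its intermediate indices. The chain through all intermediate indices strictly dominates. So $D^\tau_{ba}\neq0$ for large $\lambda$.

*Existence.* In a topological ordering, let $b$ be the first vertex that completes an open triple $a-k\to b$. Let $K$ be the component containing $a$ and $k$ in the graph induced on the predecessors of $b$. It is ancestral, and $|K|\le d+1$ by (†).

Choose a source $r\in K$ that is an ancestor of both $a$ and $k$. Let $\tau$ list $K$ topologically, starting at $r$, and then $b$. The completion on $K$ is the true covariance. Parents of $b$ outside $K$ are uncorrelated with $\mathbf z_K$, so row $b$ of $\mathbf D^\tau$ equals $\mathbf D_{bK}$. In particular $D^\tau_{ba}=0$. By genericity, $a$ and $b$ are linked and $S_{ab}\neq0$. ∎

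### A.6 Proof of Theorem 3

First take $t=s$, and let $\mathbf L=(\mathbf I-\mathbf D)^{-1}$. For a source $r$ we have $R_{ir}=L_{ir}$. The update therefore removes the contribution of column $r$ from $\mathbf L\mathbf L^T$. What remains is the matrix of $G-r$, with its original generic weights.

By Proposition 1 and induction, $A$ begins a topological ordering of $G$, and step 1 stops only when $G-A$ has no open triple. The components in step 2 are those of $G-A$. By (†), the algorithm does not abort.

For any ordering that begins with $A$, recursion (1) on $V\setminus A$ is the recursion for the block diagonal matrix $\mathbf R$. So the rows of $\mathbf D^\tau$ indexed by a component $K$ are those of the fit on $A\cup K$. A true ordering of each $K$ is among those tried. The output thus has at most $|E|$ edges, and Theorem 1 applies.

Step 1 has at most $p$ rounds, each costing $O_d(p^{d+2})$. The other steps cost $O_d(p^4)$.

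For unknown scale, each equation $D^\tau_{ba}=0$ with $S_{ab}\ne0$ is a nonzero polynomial equation in $1/t$ of degree $O_d(1)$. So there are $O_d(p^{d+2})$ trial scales, and Proposition 1 shows that $s$ is among them. Every output is an exact fit, and the sparsest has at most $|E|$ edges. Theorem 2 completes the proof. ∎

### A.7 Proof of Corollary 1

Let $H$ be one of the finitely many competitors, and put $\mathcal M=\bigcup_t\mathcal M_t(H)$. By Theorem 2, $\mathbf S\notin\mathcal M$. The set $\mathcal M$ is a semialgebraic cone defined over $\mathbb Q$, of dimension at most $|E|+1$.

The frontier $\overline{\mathcal M}\setminus\mathcal M$ of a semialgebraic set has strictly smaller dimension, and Zariski closure preserves dimension [Bochnak et al. (1998), §2.8]. So the frontier lies in an algebraic cone of dimension at most $|E|$, defined over the algebraic numbers. If this cone contained $\mathbf S$, genericity would make it contain $\mathcal V(G)$, which has dimension $|E|+1$. Hence $\mathbf S\notin\overline{\mathcal M}$, and $\gamma>0$.

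Since $G$ is feasible, any minimizer has at most $|E|$ edges. It fits a matrix within $2\epsilon<\gamma$ of $\mathbf S$, so it is twin-equivalent to $G$. ∎

### A.8 Proof of Theorem 4

Implied constants depend only on $d$ and $\kappa$. At most $d^\ell$ walks of length $\ell$ start at any vertex. For small $\theta$, it follows that $v_k:=\Sigma_{kk}=s+O(\theta^2)$, and that paths of length at least $\ell$ contribute $O(\theta^\ell)$ to any covariance.

*Upper bound.* By the girth condition, any other path between adjacent vertices has length at least $6$. Any other path between the ends of a triple has length at least $5$. Therefore:

- Adjacent pairs have $|S_{ij}|\ge\theta-O(\theta^6)$, and other pairs have $S_{ij}=O(\theta^2)$.
- Colliders $a\to k\leftarrow b$ have $S_{ab}=O(\theta^5)$.
- Open triples have $|S_{ab}|\ge\theta^2-O(\theta^5)$ and $S_{ak}S_{kb}/S_{ab}=v_k+O(\theta^3)$.

The last ratio is the classical triad of factor analysis.

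Fix a small constant $c_1$. For $C$ large enough, Gaussian concentration and a union bound give $\|\widehat{\mathbf S}-\mathbf S\|_\infty\le c_1\theta^4$ with probability at least $1-\delta$. Thresholding at $\theta/2$ then finds the skeleton, and thresholding at $\theta^2/2$ finds the colliders. This gives the in-degree of every vertex with at least two parents.

Every other vertex has degree at least two, so it is the middle of an open triple. Its empirical triad satisfies
$$|\widehat v_k-v_k|=O(\theta^3+c_1\theta^2)<\theta^2/4.$$
Sources have $v_k=s$, while vertices with one parent have $v_k\ge s+\theta^2$. The sources are thus exactly those of these vertices with $\widehat v_k<\min_l\widehat v_l+\theta^2/2$.

All in-degrees are now known. Repeatedly take a vertex of remaining in-degree zero, orient its remaining edges outward, and delete it. This recovers $G$. The cost is dominated by computing $\widehat{\mathbf S}$.

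*Lower bound.* Let $w=3\theta/2$. Take the $7$-cycle with edges
$$0\to1\to2\to3,\qquad 0\to6\to5\to4\to3,$$
all weights equal to $w$, $s=1$ and $\mathbf N=\mathbf I$. Form a second model by reversing $0\to1$. Let $\chi_e$ and $\chi'_e$ indicate that the tail of edge $e$ is not a source in the first and second model, respectively. Give the second model the weights
$$w'_e=w\,\frac{1+w^2\chi_e}{1+w^2\chi'_e}=w\big(1+O(\theta^2)\big).$$

The tail of $e$ has variance $1+w^2\chi_e+O(\theta^4)$ in the first model, and $1+w^2\chi'_e+O(\theta^4)$ in the second. So covariances along edges differ by $O(\theta^5)$. Both models have the same collider-free paths. Each such path of length at least two contributes $O(\theta^2)$, with relative change $O(\theta^2)$. Hence $\|\mathbf S-\mathbf S'\|_\infty=O(\theta^4)$.

Choose $N'_{ii}=1+\Sigma_{ii}-\Sigma'_{ii}\in[0,2]$, so that the observed variances agree. The two observed covariance matrices then differ by $O(\theta^4)$ and have eigenvalues at least $1/2$. Their Gaussian laws have Kullback–Leibler divergence $O(\theta^8)$ in both directions.

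Take $m=\lfloor p/7\rfloor-1\ge5$ independent copies of the first model, and one fixed acyclically oriented cycle on the remaining vertices. Let hypothesis $j$ replace copy $j$ by the second model. These $m$ models lie in $\mathcal C(p,\theta)$, have distinct DAGs, and have pairwise divergence $O(\theta^8)$. By Fano's inequality, the worst-case error probability is at least
$$1-\frac{O(n\theta^8)+\log2}{\log m}.$$
This is at least $1/2$ when $n\le c\,\theta^{-8}\log p$ and $c$ is small enough. ∎
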